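# Near-linear time phylogenetic tree reconstruction using slowly evolving sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that reconstructs a phylogeny on $n$ taxa in $O(n\log^2 n)$ time, with high probability, from sequences of polylogarithmic length whose sites evolve at gamma-distributed rates. It applies to every tree shape, to general time-reversible substitution models, and to branch lengths between any two positive constants. With $k$ sites and gamma shape $\alpha$, the running time is $O(n^{1+O(\delta)}\log^2n)$, where $\delta=(\ln n/k)^{1/(1+\alpha)}$. We also prove a matching reduction: any algorithm for this task solves Valiant's light bulb problem at noise $\Omega(\delta)$ in essentially the same time. Under a hardness hypothesis for that problem, our trade-off between sequence length and running time is therefore optimal up to the constant in the exponent. A weaker hypothesis yields a dichotomy for the Cavender-Farris model: time $O(n^{1+\varepsilon})$ is attainable for every $\varepsilon>0$ exactly when the rate distribution allows arbitrarily small positive rates.

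## 1 Introduction

On alignments with hundreds of thousands of taxa, even quadratic time is too slow. Brown and Truszkowski [6] used locality-sensitive hashing to reconstruct Cavender-Farris phylogenies from $O(\log n)$ sites in $O(n^{1+\gamma(g)}\log^2 n)$ time, where $g$ bounds the branch lengths. Their exponent grows with $g$, reaching $1.85$ at mutation probability $0.1$, and their method stops at the phase transition for ancestral reconstruction. This leaves open whether a guarantee can be had at the near-linear speed of the fastest heuristics. In closing, they suggested that rate variation across sites might speed up hashing and help with long branches.

We show that rate variation decides the question. Under the standard gamma model of rates [23], $\ln^{2+\alpha}n$ sites allow reconstruction in $O(n\log^2 n)$ time for any constant $g$ (Theorem 1). This is less time than it takes to read the alignment. It is also within a factor $O(\log n)$ of optimal, since telling $2^{\Omega(n\log n)}$ topologies apart requires reading $\Omega(n\log n)$ characters. Any superlogarithmic number of sites gives time $n^{1+o(1)}$. To our knowledge, these are the first almost-linear time guarantees that hold for all tree shapes under a Markov model with constant branch lengths.

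Slow sites are also necessary. If the positive rates are bounded away from zero, as in the single-rate model of [6], an almost-linear time algorithm would solve the light bulb problem at constant noise in almost-linear time. The same reduction matches the dependence of our exponent on $k$ (Theorem 2), and leads to a classification of all rate distributions (Theorem 3). These lower bounds are conditional, and their hypotheses are stated in Section 5.

The algorithm has three ingredients. We first identify slow sites from a few pairs of closely related taxa. On those sites, we repeatedly take the sitewise majority of three nearby sequences. One mutation cannot fool a majority, so its error is of second order in the rate, while the distance across an edge is of first order. We prove that this stays true however the majorities are nested. We therefore need neither independent ancestral estimates nor a forest of disjoint subtrees. Finally, hashing finds the nearby sequences, and on slow sites it needs very few tables.

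## 2 Related work

### 2.1 Principled phylogenetic algorithms

Erdős et al. [11] began the study of reconstruction from short sequences, and Csűrös [8] obtained quadratic running time. King, Zhang and Zhou [14] proved a nearly quadratic lower bound for distance-based algorithms. Mossel [17] and Daskalakis, Mossel and Roch [9] showed that $O(\log n)$ sites suffice for the Cavender-Farris model below the phase transition. Mihaescu, Hill and Rao [16] achieved this in $O(n^3)$ time. The closest predecessor of our work is [6], from which we take the idea of hashing inferred ancestral sequences.

For variable rates, Mossel and Roch [18] reconstruct the tree in polynomial time from polynomially many sites. They estimate a site's rate from its disagreements on close pairs of leaves, and Section 4.3 adapts their statistic to polylogarithmically many pairs. Martyn and Steel [15] observed that arbitrarily slow sites ease the resolution of four-taxon trees with long branches.

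### 2.2 Practical algorithms

FastTree [19] is sub-quadratic but has no accuracy guarantee for short sequences. The quartet algorithm of [5] runs in $O(n\log n)$ time when quartet queries err independently, and its authors asked for similar guarantees under models of sequence evolution. Two of our steps have heuristic ancestors: discarding fast sites [4], and adding medians of triples to a spanning network [3].

### 2.3 Finding correlated pairs

The light bulb problem of L. Valiant [22] asks for one correlated pair among $m$ random vectors. At correlation $1-\eta$, bucketing achieves exponent $2/(2-\eta)$, which is optimal for that method [10]. Matrix multiplication gives exponents below 2 that do not depend on $\eta$ [21, 13, 1, 2]. We know of no algorithm with exponent $1+o(\eta)$ as $\eta\to0$. A related average-case hypothesis was used in [7] to prove hardness of ultrametric embedding.

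## 3 Preliminaries

### 3.1 Phylogenetic trees

A phylogeny $T$ is an unrooted binary tree with $n$ labelled leaves and edge lengths $\ell(e)\in[f,g]$, for constants $0<f\le g$. We write $|uv|$ for the number of edges between $u$ and $v$, and $d(u,v)$ for their total length. For the analysis, $T$ is rooted at an internal vertex.

There are $k$ sites over an alphabet of size $q\ge2$. Site $i$ has a reversible rate matrix $Q_i$ with off-diagonal entries in $[1/\kappa,\kappa]$, and a rate $r_i\geq0$. The matrices are fixed and may differ between sites. The rates are independent samples from a distribution $\mu$ with $\mu(\{0\})<1$. Given the rates, the sites evolve independently, starting from stationarity, with transition matrix $\exp(r_i\ell(e)Q_i)$ on edge $e$. The Cavender-Farris model has $q=2$ and $\kappa=1$.

We write $\sigma_v$ for the sequence at $v$, or for its state when one site is under discussion. An edge is *mutated* at a site if its ends have different states.

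Let $F(t)=\mu((0,t])$. We say that $\mu$ has *order* $\alpha>0$ if there are constants $c_1,c_2>0$ with

$$\mu([t/2,t])\ge c_1t^\alpha\quad(0<t\le1),\qquad F(t)\le c_2t^\alpha\quad (t>0).$$

A gamma distribution of shape $\alpha$ has order $\alpha$, with or without a fraction of invariant sites.

Constants may depend on $f,g,q,\kappa,\mu$, and the algorithm may use them. It knows neither the $r_i$ nor the $Q_i$. It runs on a RAM with $\Theta(\log n)$-bit words and reads one input character per step. Throughout, $n$ is sufficiently large, and *with high probability* means with probability $1-O(n^{-2})$.

We use Chernoff's bounds in the following form. Let $X$ be a sum of indicators. Suppose their conditional probabilities, given the earlier ones, have fixed lower bounds summing to at least $E^-$ and fixed upper bounds summing to at most $E^+$. Then $\Pr[X\le E^-/2]\le e^{-E^-/8}$ and $\Pr[X\ge 2E^+]\le e^{-E^+/3}$.

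**Lemma 1.** *There are constants $0<\lambda\le1\le\Lambda$ such that the following hold at a site of rate $r$.*

1. *Any $t$ given edges are all mutated with probability at most $(\Lambda r)^t$.*
2. *If $w$ is the top vertex of the path between $u\ne v$, then for every state $s$,*
$$\lambda\min(r|uv|,1)\le\Pr[\sigma_u\ne\sigma_v\mid\sigma_w=s]\le\Lambda r|uv|.$$
3. *$\Pr[\sigma_u\ne\sigma_v]$ is a nondecreasing function $\varphi$ of $d(u,v)$. For $r$ in a fixed compact subset of $(0,\infty)$, the difference $\varphi(4g)-\varphi(3g)$ is at least a positive constant.*

*Proof.* Given the state at its upper end, an edge is mutated with probability at most $q\kappa gr$. Generating the states from the root down gives part 1 and the upper bound in part 2.

Let $P(t)$ be any entry of $e^{tQ}$. The forward equation gives $P'\ge(1-P)/\kappa-(q-1)\kappa P\ge1/\kappa-q\kappa P$. Hence $P(t)\ge(1-e^{-q\kappa t})/(q\kappa^2)$. One of $u,v$, say $v$, is at distance at least $f|uv|/2$ from $w$. Given $\sigma_w$, the state $\sigma_v$ is independent of $\sigma_u$, and the bound on $P$ applies to a state other than $\sigma_u$. This proves the lower bound in part 2.

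By reversibility and the spectral theorem, $\varphi(d)=\sum_jw_j(1-e^{-rd\theta_j})$ with all $w_j,\theta_j\ge0$. For $r>0$ this function is not identically zero, so it is strictly increasing. The allowed matrices form a compact set, which makes the increase uniform. ∎

### 3.2 Slow sites

Fix constants $A,B\ge1$, and put

$$a=\frac{\lambda}{2AB},\qquad b=2\Lambda AB,\qquad D=\lceil 6b/a\rceil.$$

A site is *tangled at* a vertex $v$ if, for some $t\ge2$, the vertex lies in a connected subtree with at most $D(t-1)$ edges, at least $t$ of which are mutated. We call this subtree a *witness*. Explaining errors by dense connected sets of faults is in the spirit of Toom's stability argument [20].

Let $p>0$ be a target rate and $S$ a set of sites. Write $d_H$ for Hamming distance on $S$, and put $W=p|S|$. We call $S$ *regular* if:

- **(R1)** $d_H(\sigma_u,\sigma_v)\ge a\min(|uv|,1/p)\,W$ for all vertices $u\neq v$;
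- **(R2)** each edge is mutated at no more than $bW$ sites of $S$;
- **(R3)** at each vertex, no more than $aW/8$ sites of $S$ are tangled.

We will choose $S$ after looking at its own sites. To allow for this, we trap it between two sets that do not depend on those sites' states. A pair $S^-\subseteq S^+$ is a *bracket* if all rates in $S^+$ are at most $Ap$, all rates in $S^-$ are at least $p/A$, and

$$|S^+|\le B|S^-|,\qquad p|S^-|\ge C_0\ln n .$$

**Lemma 2.** *There are constants $C_0$ and $0<p_0\le\min(1/(2D),1/(10b))$, depending on $A$ and $B$, with the following property. Condition on the rates, let $p\le p_0$, and fix a bracket. With high probability, every $S$ with $S^-\subseteq S\subseteq S^+$ is regular.*

*Proof.* Put $W^-=p|S^-|$, so that $W/B\le W^-\le W$ for every such $S$.

By Lemma 1, the expected number of sites of $S^-$ at which $\sigma_u\ne\sigma_v$ is at least $(\lambda/A)\min(|uv|,1/p)W^-$. Half of this suffices for (R1). The expected number of sites of $S^+$ mutated on a given edge is at most $\Lambda ABW^-$. Twice this suffices for (R2).

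A subtree with $j$ edges containing $v$ is traced by a closed walk of length $2j$ from $v$, so there are at most $9^j$ of them. Each has at most $2^j$ subsets of edges. By Lemma 1, a site of $S^+$ is tangled at $v$ with probability at most

$$\sum_{t\ge2}2\cdot18^{D(t-1)}(\Lambda Ap)^t\le4\cdot18^D(\Lambda Ap)^2,$$

provided $18^D\Lambda Ap\le1/2$. This is $O(p^2)$. For small $p_0$, the expected number of sites of $S^+$ tangled at $v$ is thus at most $aW^-/16$. Twice this suffices for (R3).

Each of these $O(n^2)$ bounds fails with probability $e^{-\Omega(W^-)}$, which is at most $n^{-4}$ for large $C_0$. ∎

From here to the end of Section 4.2, $S$ is regular, $p\le p_0$, and all strings are indexed by $S$.

### 3.3 Ancestral states

A string $x$ *represents* a vertex $v$ if it agrees with $\sigma_v$ at every site that is not tangled at $v$. By (R3), this implies $d_H(x,\sigma_v)\le aW/8$. If $x$ and $y$ represent $u$ and $v$, then (R1) and (R2) give

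$$a\min(|uv|,1/p)W-aW/4\ \le\ d_H(x,y)\ \le\ b|uv|W+aW/4. \tag{1}$$

Call two strings *close* if $d_H(x,y)\le5bW$. From (1) we obtain three facts:

- $u=v$ if and only if $d_H(x,y)\le aW/2$;
- if $|uv|\le4$, then $x$ and $y$ are close;
- if $x$ and $y$ are close, then $|uv|<D$.

The string $\operatorname{maj}(x_1,x_2,x_3)$ takes at each site the symbol that occurs at least twice, or the symbol of $x_1$ if there is none. The *median* of three vertices is the vertex common to the three paths between them. The next lemma shows that errors do not accumulate. It assumes no independence between its inputs.

**Lemma 3.** *If $x_1,x_2,x_3$ are pairwise close and represent $u_1,u_2,u_3$, then $\operatorname{maj}(x_1,x_2,x_3)$ represents the median $v$ of $u_1,u_2,u_3$.*

*Proof.* Suppose the majority differs from $\sigma_v$ at a site that is not tangled at $v$. Then two of the strings, say $x_1$ and $x_2$, differ from $\sigma_v$ there. In particular $u_1,u_2\ne v$. The path $\Pi$ from $u_1$ to $u_2$ passes through $v$ and has at most $D$ edges. For $j=1,2$ there are two cases.

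- The path from $v$ to $u_j$ has a mutated edge. Put $t_j=1$ and $U_j=\emptyset$.
- It has none. Then $x_j$ differs from $\sigma_{u_j}$, so the site is tangled at $u_j$. Let $U_j$ be a witness, with parameter $t_j$. It avoids $v$, because the site is not tangled at $v$.

In both cases we have found $t_j$ mutated edges in the branch at $v$ that leads to $u_j$. The two branches share no edge. So $\Pi\cup U_1\cup U_2$ is a connected subtree containing $v$ with at least $t_1+t_2$ mutated edges. Its number of edges is at most

$$D+D(t_1-1)+D(t_2-1)=D(t_1+t_2-1).$$

The site is therefore tangled at $v$, a contradiction. ∎

### 3.4 Locality-sensitive hashing

We use the bit-sampling scheme of Indyk and Motwani [12]. Put

$$\nu=\lceil(2/a)\ln n\rceil,\qquad \pi=e^{-10bp\nu},\qquad L=\lceil8\ln n/\pi\rceil=O(n^{20bp/a}\log n).$$

We keep $L$ independent tables. Each is keyed on $\nu$ sites drawn uniformly from $S$ with replacement. The procedure *FindClose*$(x)$ looks up $x$ in every table and skips any bucket holding more than $c_0$ strings, for a constant $c_0$ chosen below. It computes the distance from $x$ to the strings in the other buckets and returns the close ones, in order of insertion.

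**Lemma 4.** *Let $p\ge1/\ln n$. Suppose the tables hold a fixed family of strings representing distinct vertices, and $x$ is a fixed string representing some vertex. Each stored string $y$ close to $x$ is returned with probability at least $1-n^{-4}$.*

*Proof.* In one table, $x$ and $y$ collide with probability at least $(1-5bp)^\nu\ge\pi$. Condition on this event. The key sites are then independent and uniform among the sites where $x$ and $y$ agree.

Let $z$ be a stored string whose vertex is $j\ge2D$ edges from that of $x$. By (1), and since $1/p\ge2D$, the number of these sites at which $z$ differs from $x$ is at least

$$d_H(x,z)-5bW\ \ge\ a\min(j,1/p)W-6bW\ \ge\ \tfrac a2\min(jp,1)|S|.$$

So $z$ joins the bucket with probability at most $\exp(-\min(jp,1)\ln n)\le e^{-j}+1/n$.

There are fewer than $2n$ vertices, and at most $3\cdot2^{j}$ of them are $j$ edges away. As $2<e$, the conditional expected size of the bucket is at most a constant, which we call $c_0/2$. By Markov's inequality, each table reveals $y$ with probability at least $\pi/2$. All tables fail with probability at most $e^{-L\pi/2}\le n^{-4}$. ∎

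## 4 The algorithm

The main routine grows a pool of strings until it holds one for each vertex of $T$. It commits to no edge before the last step. We first analyze it assuming that *FindClose* makes no errors, and then explain how to choose $S$.

**Algorithm 1.** *Closure*$(S,p)$

1. Put the leaf sequences, restricted to $S$, in a first-in first-out queue. Start with an empty pool.
2. While the queue is not empty:
   - Remove its first string $x$, and let $N=\textit{FindClose}(x)$.
   - If some $y\in N$ has $d_H(x,y)\le aW/2$, discard $x$ and continue.
   - Add $x$ to the pool and to the hash tables.
   - For each $y\in N$, record an edge $xy$ of weight $d_H(x,y)$.
   - For each close pair $\{y,z\}\subseteq N$, append $\operatorname{maj}(x,y,z)$ to the queue.
3. Return a minimum spanning tree of the recorded graph, with the input strings labelled by their taxa.

Three invariants hold after every iteration:

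1. Every string in the queue or the pool represents a vertex.
2. Strings in the pool represent distinct vertices.
3. Every three pairwise close strings in the pool have had their majority queued.

The first follows from Lemma 3. The second holds because $x$ is discarded exactly when its vertex is already represented. The third holds because a triple is handled when its last member is added.

The pool has fewer than $2n$ strings, and $|N|=O(1)$ because close strings represent vertices fewer than $D$ edges apart. The loop therefore runs $O(n)$ times.

### 4.1 Every vertex is found

**Lemma 5.** *When the loop ends, every vertex of $T$ is represented in the pool.*

*Proof.* Otherwise, let $Z$ be a connected component of the unrepresented vertices. All its vertices are internal. Root $Z$ anywhere, and let $v$ be a deepest vertex. We look for represented vertices in the three branches at $v$, at most $1$, $1$ and $3$ edges away.

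If $Z=\{v\}$, its three neighbours will do. Otherwise let $w$ be the parent of $v$ in $Z$. The other two neighbours of $v$ are represented. Choose a neighbour $w'$ of $w$ that is neither $v$ nor the parent of $w$. Either $w'$ is represented, or it is another deepest vertex of $Z$ and so has a represented neighbour. This supplies the third vertex.

The three vertices are at most four edges apart, so their strings are pairwise close. Their majority was queued, and it represents $v$ by Lemma 3. After it was processed, $v$ was represented in the pool, a contradiction. ∎

### 4.2 Recovering the edges

**Lemma 6.** *$T$ is the unique minimum spanning tree of the recorded graph.*

*Proof.* Identify the pool with the vertices of $T$. Every edge of $T$ is recorded. Any other recorded edge $uv$ has $2\le|uv|<D$. Let $e$ be an edge of $T$ on the path from $u$ to $v$, and let $e'$ be another such edge. Write $w(e)$ for the number of sites of $S$ mutated on $e$. By (R1), $w(e')\ge aW$.

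A site that is not tangled at $u$ has at most one mutated edge on this path. Hence

$$d_H(\sigma_u,\sigma_v)\ge w(e)+w(e')-2\cdot aW/8\ge w(e)+3aW/4 .$$

Passing to representatives changes a distance by at most $aW/4$. So $uv$ has recorded weight at least $w(e)+aW/2$, while $e$ has recorded weight at most $w(e)+aW/4$. Thus $uv$ is strictly the heaviest edge on the cycle it forms with $T$, and lies in no minimum spanning tree. ∎

### 4.3 Finding the slow sites

We set aside the first $k_0=O(\log n)$ sites. The procedure *FindPairs*$(M)$ samples $8M$ distinct leaves uniformly. For each one, it finds by exhaustive search the nearest other leaf in Hamming distance on these $k_0$ sites. It keeps the $M$ pairs with the smallest distances.

**Lemma 7.** *Let $\ln n\le M=O(\log^2n)$. For a suitable $k_0$, with high probability every pair kept has $d(u,v)\le4g$. In that case the pairs can be split into $\chi=O(1)$ classes, each consisting of vertex-disjoint paths.*

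*Proof.* Call a leaf *lonely* if no other leaf is within three edges of it. Let $n_j$ count the internal vertices adjacent to exactly $j$ leaves. From $n_0+n_1+n_2=n-2$ and $n_1+2n_2=n$ we get $n_0=n_2-2<n/2$. The neighbour of a lonely leaf links two of the vertices counted by $n_0$, and these links form no cycle. So fewer than $n/2$ leaves are lonely. By Hoeffding's inequality, at least $M$ sampled leaves are not lonely, with high probability.

Choose a compact subset of $(0,\infty)$ with positive $\mu$-measure. By part 3 of Lemma 1, the expected normalized Hamming distance is nondecreasing in $d(u,v)$, and it increases by a positive constant between $3g$ and $4g$. Apply Hoeffding's inequality to all pairs of leaves, with $k_0=O(\log n)$ large enough. With high probability, every pair within distance $3g$ looks closer than every pair beyond $4g$. This proves the first claim.

Each path has at most $4g/f$ edges and starts at a different sampled leaf. Each therefore meets $O(1)$ others, and greedy colouring gives the classes. ∎

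For $i>k_0$, let $z_i$ be the fraction of the $M$ pairs that disagree at site $i$. The pairs are independent of these sites. We condition on the pairs, assuming the conclusion of Lemma 7, and on the rates.

**Lemma 8.** *There is a constant $R\ge2$ such that $\min(r_i,1)/R\le\mathbb E z_i\le Rr_i$. Moreover, for $0<x\le1$, each of the following holds except with probability $O(e^{-\Omega(xM)})$:*

- *if $r_i\ge x$, then $z_i>x/R$;*
- *if $r_i\le x$, then $z_i<Rx$.*

*Proof.* Order the paths in one class by increasing depth of their top vertices. If a path has top vertex $w$, no earlier path enters the subtree rooted at $w$. Indeed, an earlier path avoids $w$, so it would have to lie strictly below $w$.

By the Markov property and Lemma 1, each pair then disagrees with conditional probability between $\lambda\min(r_i,1)$ and $4\Lambda gr_i/f$, given the earlier pairs in its class. This bounds $\mathbb Ez_i$. Apply the lower Chernoff bound to the largest class, which has at least $M/\chi$ pairs. Apply the upper bound to every class with $E^+=4\Lambda gxM/f$. Any $R>\max(2\chi/\lambda,\,8\chi\Lambda g/f)$ works. ∎

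### 4.4 The full algorithm

Suppose $\mu$ has order $\alpha$, and define

$$\delta=(\ln n/k)^{1/(1+\alpha)}.$$

About $kp^\alpha$ sites have rate near $p$, and they place about $kp^{1+\alpha}$ mutations on each edge. Thus $\delta$ is, up to a constant, the lowest rate at which every edge still receives logarithmically many mutations. The constants $C_1,C_2$ below are chosen in the next subsection.

**Algorithm 2.** *Reconstruct*

1. If $k>\lceil\ln^{2+\alpha}n\rceil$, reduce $k$ to this value by ignoring sites.
2. Set $p=C_1\delta$ and $M=\lceil C_2\ln n/p\rceil$.
3. Run *FindPairs*$(M)$, and compute $z_i$ for $k_0<i\le k$.
4. Let $S=\{i>k_0:\ 0<z_i\le Rp\}$.
5. Return *Closure*$(S,p)$, aborting if it exceeds the time bound of Lemma 9.

### 4.5 Runtime analysis

**Lemma 9.** *Let $1/\ln n\le p\le p_0$, and let $S$ be regular with $|S|=O(\log^2n)$. With high probability over the hash functions, Closure returns $T$ in $O(n^{1+20bp/a}\log^2n)$ time.*

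*Proof.* Consider the run with an exact *FindClose*. It is determined by the data, so it is independent of the hash functions. It makes $O(n)$ queries, each with $O(1)$ answers. By Lemma 4, hashing finds all of them with high probability. The actual run is then identical to the exact one, and it returns $T$ by Lemmas 5 and 6.

We store the tables as tries, so computing and looking up a key takes $O(\log n)$ time. We pack the strings into words. With a precomputed lookup table, one Hamming distance takes $O(1+|S|/\log n)=O(\log n)$ time. Each query or insertion therefore costs $O(L\log n)$. Reading the leaf strings and forming majorities costs $O(n|S|)$ in total. The recorded graph has $O(n)$ edges, so its spanning tree costs $O(n\log n)$. ∎

**Theorem 1.** *Let $0<f\le g$, and let $\mu$ have order $\alpha$. There is a constant $C$ such that, for every phylogeny $T$ and every $k\ge C\ln n$, Reconstruct returns the topology of $T$ with probability at least $1-1/n$ in time*

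$$O(n^{1+C\delta}\log^2n).$$

*For $k\ge\ln^{2+\alpha}n$, this is $O(n\log^2n)$.*

*Proof.* Step 1 changes $n^{C\delta}$ by at most a constant factor, so assume $k\le\lceil\ln^{2+\alpha}n\rceil$. Set $A=R^2$ and $B=8c_2A^\alpha/c_1$. These determine $a,b,p_0$ and $C_0$.

Choose $C_1\ge2$ with $c_1C_1^{1+\alpha}/4\ge\max(C_0,8)$. Then $p\ge1/\ln n$ and $kp^\alpha=C_1^{1+\alpha}\ln n/p$. Choose $C\geq 20bC_1/a$ so large that $k\ge2k_0$ and $p\le\min(p_0,1/A)$. Among the sites $i>k_0$, define

$$S^-=\{i:p/2\le r_i\le p\},\qquad S^+=\{i:0<r_i\le Ap\}.$$

By Chernoff's bounds, with high probability $|S^-|\ge c_1kp^\alpha/4$ and $|S^+|\le2c_2A^\alpha kp^\alpha$. The two sets then form a bracket, and $|S^+|=O(\log^2n)$.

Apply Lemma 8 with $x=p/2$, $x=p$ and $x=Ap$. For large $C_2$, its conclusions hold at all sites with high probability. Every site of $S^-$ is then selected, and no site of rate above $Ap$ is. Sites of rate zero have $z_i=0$. Hence $S^-\subseteq S\subseteq S^+$. By Lemma 2, $S$ is regular with high probability, and Lemma 9 applies.

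On packed sequences, *FindPairs* takes $O(n\log n+nM)=O(n\log^2n)$ time. Computing the $z_i$ takes $O(Mk)$ time, which is polylogarithmic. ∎

**Table 1.** The runtime for different sequence lengths.

| Number of sites $k$ | Runtime |
|---|---|
| $K\ln n$, for constant $K\ge C$ | $n^{1+O(K^{-1/(1+\alpha)})}$ |
| $\omega(\log n)$ | $n^{1+o(1)}$ |
| $\ln^{1+c}n$, for $0<c<1+\alpha$ | $n\exp(O(\log^{1-c/(1+\alpha)}n))$ |
| $\ln^{2+\alpha}n$ | $O(n\log^2n)$ |

## 5 Lower bounds

An instance of the *light bulb problem with noise $\eta$* consists of vectors $x_1,\dots,x_m,y_1,\dots,y_m\in\{\pm1\}^k$. They are independent and uniform, except for one hidden pair $(I,J)$. The vector $y_J$ is obtained from $x_I$ by resampling each coordinate independently with probability $\eta$. The task is to find $(I,J)$ with probability at least $2/3$.

The *light bulb hypothesis* says that for each fixed $\eta\in(0,1)$ there is an $\varepsilon(\eta)>0$ such that no algorithm does this in $O(m^{1+\varepsilon(\eta)})$ time with $k=m^{o(1)}$. The *linear light bulb hypothesis* adds that $\varepsilon(\eta)=\Omega(\eta)$. Both are unproved, and both are consistent with the algorithms cited in Section 2.3.

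In this section the model is Cavender-Farris and $g\ge2f$. The reduction may sample from $\mu$ and toss coins of any given bias at unit cost.

### 5.1 Hiding a correlated pair in a phylogeny

**Theorem 2.** *Suppose an algorithm reconstructs every $n$-leaf phylogeny from $k$ sites within time $\tau$, with probability at least $1-1/n$. Then the light bulb problem with dimension $k$, noise $\eta$ and $3\le m\le n/(2h+2)$ can be solved in time $\tau+O(nk)$ in each of these cases:*

*(a) $\mu$ has order $\alpha$, $k\ge\ln n$ and $\eta\le c\delta$, for a constant $c>0$. Here $h=O(k^{1/\alpha})$.*

*(b) $F(r_0)=0$ for some $r_0>0$, and $\eta=1-e^{-2r_0g}$. Here $h=O(\log 2k)$.*

*Proof.* We grow one tree around the $x$ vectors and another around the $y$ vectors. The hidden pair then acts as an edge between them.

*The trees.* Choose a positive integer $h$ such that, for $r\sim\mu$,

$$2k\,\mathbb E[e^{-2rgh};\,r>0]\le1/20. \tag{2}$$

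In case (b), $h=O(\log 2k)$ suffices. In case (a),

$$\mathbb E[e^{-ur};\,r>0]=\int_0^\infty ue^{-ut}F(t)\,dt=O(u^{-\alpha}),$$

so $h=O(k^{1/\alpha})$ suffices.

Take two binary trees with $m$ leaves each. Replace every leaf by a caterpillar with at least $h+1$ leaves, so that there are $n$ leaves in all. Give every edge length $g$. At the far end of each caterpillar, mark the midpoint of one pendant edge as a *port*. Call the resulting trees $T_x$ and $T_y$, and number the ports of each from $1$ to $m$. All routes from a given port to other ports begin with a common segment of length at least $gh$.

Let $T_{IJ}$ be the phylogeny obtained by joining port $I$ of $T_x$ to port $J$ of $T_y$ by a *link* of length $g$. Its edges have length $g$ or $g/2\ge f$. The pair $(I,J)$ can be read from its topology in $O(n)$ time, by finding the edge that separates the two leaf sets.

*The simulation.* A Cavender-Farris site of rate $r$ has the following standard description. Each edge of length $\ell$ is open independently with probability $e^{-2r\ell}$, and each open cluster receives an independent uniform sign. In particular, the link is closed with probability $\xi(r)=1-e^{-2rg}$.

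For each site $i$, draw $r_i$ from $\mu$. If $r_i=0$, give all leaves the same random sign. Otherwise proceed as follows.

1. If $\xi(r_i)>\eta$, resample coordinate $i$ of each $y_j$ independently with probability $(\xi(r_i)-\eta)/(1-\eta)$. In every case, the hidden pair now has noise $\max(\xi(r_i),\eta)$ in this coordinate.
2. Sample the open edges of $T_x$ and $T_y$.
3. Give each cluster that contains a port coordinate $i$ of the vector of its lowest-numbered port. Give all other clusters fresh signs.

This takes $O(nk)$ time and does not use $(I,J)$. Run the reconstruction algorithm on the leaf sequences for $\tau$ steps, and read a pair from its output.

*Correctness.* Let $P$ be the law of an alignment on $T_{IJ}$. Let $P'$ be the same law, except that at sites of positive rate the link is closed with probability $\max(\xi(r),\eta)$.

Condition on the rates and on the open edges of $T_x$ and $T_y$. Suppose that, at every site of positive rate, each end of the link is the only port in its cluster. Then the simulated signs have exactly their conditional law under $P'$. By (2), the simulated alignment is within total variation distance $1/20$ of $P'$.

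In case (b), $P'=P$ and we are done. In case (a), take $c\le1/2$, so that $\eta\le1/2$. The two laws differ only through sites with $0<\xi(r)<\eta$. At such a site $\xi(r)\ge rg$, and the Kullback-Leibler divergence between the two laws of the link is at most $\eta\ln(\eta/\xi(r))$. The chain rule and data processing give

$$
\mathrm{KL}(P'\|P)\le k\eta\,\mathbb E\Big[\ln\frac{\eta}{rg};\ 0<r<\frac\eta g\Big]
=k\eta\int_0^{\eta/g}\frac{F(t)}{t}\,dt
\le\frac{c_2\,k\eta^{1+\alpha}}{\alpha g^\alpha}.
$$

Since $k\delta^{1+\alpha}=\ln n$, this is at most $(\ln n)/10$ for small $c$.

Let $E$ be the event that the algorithm, with its own coins, fails to return $T_{IJ}$ in time. Data processing applied to $E$ gives

$$P'(E)\ln\frac1{P(E)}\le\mathrm{KL}(P'\|P)+\ln2.$$

As $P(E)\le1/n$, we get $P'(E)\le1/10+o(1)$. The reduction therefore fails with probability at most $3/20+o(1)<1/3$. ∎

Case (a) uses the inverse-polynomial failure probability, since a reliable algorithm must cope with one unlucky edge. In case (b), failure probability $1/4$ would do.

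### 5.2 Consequences

For $k=O(\log n)$, the reduction needs only $n=m\log^{O(1)}m$ leaves. Theorems 1 and 2(a) therefore determine the exponent.

**Corollary 1.** *Assume the linear light bulb hypothesis, and let $\mu$ have order $\alpha$. For large constants $K$, the best exponent of $n$ in the time needed to reconstruct phylogenies from $K\ln n$ sites, with failure probability at most $1/n$, is*

$$1+\Theta\big(K^{-1/(1+\alpha)}\big).$$

*In particular, time $n^{1+o(1)}$ is attainable with any $k=\omega(\log n)$, and with no $k=O(\log n)$.*

Our last result makes no assumption on the shape of $\mu$ near zero. It covers, for example, lognormal rates.

**Theorem 3.** *Consider the Cavender-Farris model with any rate distribution $\mu$, and require failure probability at most $1/n$.*

1. *If $F(t)>0$ for all $t>0$, then for every $\varepsilon>0$, phylogenies can be reconstructed from $O(\log n)$ sites in $O(n^{1+\varepsilon})$ time.*
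2. *Otherwise, if $g\geq 2f$ and the light bulb hypothesis holds, there is an $\varepsilon>0$ such that $O(n^{1+\varepsilon})$ time is impossible, even with $n^{o(1)}$ sites.*

*Proof.* Part 2 follows from Theorem 2(b), whose noise level is a constant independent of $k$. Part 1 is proved in the Appendix. ∎

## 6 Conclusions and future work

Subject to the light bulb hypotheses, the slowest sites govern how fast a phylogeny can be reconstructed. Continuous gamma rates allow near-linear time at any bounded branch length. A single rate does not, and neither does a discrete approximation to the gamma distribution with a fixed number of categories.

These results are asymptotic. Our constants are exponential in a power of $g/f$, and we have not implemented the algorithm. Polynomial dependence on $g/f$ would be a natural step towards practice. It also remains open whether $O(n\log n)$ time is attainable, and whether Corollary 1 holds for algorithms that may fail with constant probability.

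## References

1. J. Alman. An illuminating algorithm for the light bulb problem. SOSA 2019.
2. J. Alman, H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. FOCS 2023.
3. H.-J. Bandelt, P. Forster, A. Röhl. Median-joining networks for inferring intraspecific phylogenies. Mol. Biol. Evol. 16, 1999.
4. H. Brinkmann, H. Philippe. Archaea sister group of Bacteria? Indications from tree reconstruction artifacts in ancient phylogenies. Mol. Biol. Evol. 16, 1999.
5. D. G. Brown, J. Truszkowski. Fast error-tolerant quartet phylogeny algorithms. arXiv:1010.1866.
6. D. G. Brown, J. Truszkowski. Fast phylogenetic tree reconstruction using locality-sensitive hashing. WABI 2012; arXiv:1111.0379.
7. V. Cohen-Addad, Karthik C. S., G. Lagarde. On efficient low distortion ultrametric embedding. ICML 2020.
8. M. Csűrös. Fast recovery of evolutionary trees with thousands of nodes. J. Comput. Biol. 9, 2002.
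9. C. Daskalakis, E. Mossel, S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. Probab. Theory Relat. Fields 149, 2011.
10. M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. IEEE Trans. Inf. Theory 56, 2010.
11. P. L. Erdős, M. Steel, L. Székely, T. Warnow. A few logs suffice to build (almost) all trees (I). Random Struct. Algorithms 14, 1999.
12. P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
13. M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. ACM Trans. Algorithms 14, 2018.
14. V. King, L. Zhang, Y. Zhou. On the complexity of distance-based evolutionary tree reconstruction. SODA 2003.
15. I. Martyn, M. Steel. The impact and interplay of long and short branches on phylogenetic information content. arXiv:1206.3031.
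16. R. Mihaescu, C. Hill, S. Rao. Fast phylogeny reconstruction through learning of ancestral sequences. Algorithmica 66, 2013.
17. E. Mossel. Phase transitions in phylogeny. Trans. Amer. Math. Soc. 356, 2004.
18. E. Mossel, S. Roch. Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. J. Math. Biol. 67, 2013.
19. M. Price, P. Dehal, A. Arkin. FastTree: computing large minimum evolution trees with profiles instead of a distance matrix. Mol. Biol. Evol. 26, 2009.
20. A. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 1980.
21. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM 62, 2015.
22. L. Valiant. Functionality in neural nets. COLT 1988.
23. Z. Yang. Maximum-likelihood estimation of phylogeny from DNA sequences when substitution rates differ over sites. Mol. Biol. Evol. 10, 1993.

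## Appendix A. Selecting sites under an arbitrary rate distribution

We prove part 1 of Theorem 3. The ratio $F(Ap)/F(p)$ may now be unbounded, so the sets used in Theorem 1 need not form a bracket. We instead search for a window of rates whose boundary contains few sites.

Set $A=4R^2$ and $B=2$. Since $F$ is positive everywhere, we can fix $p\le\min(p_0,1/A)$ such that $20bp/a<\varepsilon$ and $\beta=\mu([p/2,p])>0$. Put

$$J=\lceil\log_2(4/\beta)\rceil+1,\qquad \zeta=\frac{p}{16RJ}.$$

Take $k\ge2k_0$ and $M$ to be sufficiently large constant multiples of $\ln n$. Run *FindPairs*$(M)$, and condition on its pairs and on the rates. Write $\bar z_i=\mathbb Ez_i$.

In the Cavender-Farris model, disagreements on disjoint paths are independent. Apply Hoeffding's inequality to each class of Lemma 7. With high probability, $|z_i-\bar z_i|\le\zeta$ for all $i>k_0$. For $j\ge0$, define

$$I_j=\Big[\frac p{2R}-j\zeta,\ Rp+j\zeta\Big],\qquad S_j=\{i>k_0:z_i\in I_j\},\qquad\bar S_j=\{i>k_0:\bar z_i\in I_j\}.$$

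Then $S_j\subseteq\bar S_{j+1}$ and $\bar S_j\subseteq S_{j+1}$. By Lemma 8, $\bar S_0$ contains every site $i>k_0$ with rate in $[p/2,p]$. So $|S_1|\ge|\bar S_0|\ge\beta k/4$ with high probability.

Since $2^J\beta k/4>k$, the sizes of $S_1,S_5,\dots,S_{4J+1}$ cannot more than double at every step. Some $j\in\{3,7,\dots,4J-1\}$ therefore has $|S_{j+2}|\le2|S_{j-2}|$. The algorithm finds such a $j$ and runs *Closure*$(S_j,p)$.

We have

$$S_{j-2}\subseteq\bar S_{j-1}\subseteq S_j\subseteq\bar S_{j+1}\subseteq S_{j+2}.$$

Thus $|\bar S_{j+1}|\le2|\bar S_{j-1}|$, and $p|\bar S_{j-1}|\ge p\beta k/4\ge C_0\ln n$. Every site of $\bar S_{j+1}$ has $\bar z_i\in[p/(4R),2Rp]$, so its rate lies in $[p/A,Ap]$ by Lemma 8. Hence $(\bar S_{j-1},\bar S_{j+1})$ is a bracket.

The sets $\bar S_j$ depend only on the pairs and the rates. We may therefore apply Lemma 2 to each of the at most $J$ candidates that form brackets, and take a union bound. With high probability $S_j$ is regular. By Lemma 9, the algorithm returns $T$ in $O(n^{1+20bp/a}\log^2n)=O(n^{1+\varepsilon})$ time. ∎
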